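# Unbiased Noise Can Beat Exact Values in Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) still converges when its counterfactual values are replaced by bounded, unbiased estimates. The known guarantees are of order $1/\sqrt T$ after $T$ iterations and are strongest at zero variance, which suggests that no estimator can improve on exact values. We show that one can. For every $K>0$, we construct an unbiased, history-dependent estimator with error at most $K$ under which ordinary simultaneous-update CFR has exploitability $O(1/T)$ almost surely, in every finite two-player zero-sum game with perfect recall. The current strategies converge geometrically in sequence form, and the expected exploitability is $O(T^{-1/2-\alpha})$ for some $\alpha>0$. The constants depend on the game and on $K$, and the result is asymptotic rather than practical. For small noise this is unavoidable. In a $2\times2$ game where exact values give exploitability $\Omega(1/\sqrt T)$, every estimator in our class is likely to remain that slow for a number of iterations doubly exponential in $1/K^2$.

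## Introduction

CFR (Zinkevich et al. 2008) approximates an equilibrium of an extensive game by running regret matching (Hart and Mas-Colell 2000) at each information set. Monte Carlo CFR (Lanctot et al. 2009) makes iterations cheaper by sampling the values that regret matching receives. Gibson et al. (2012) showed that any bounded, unbiased estimator may supply those values. Their bound on the average regret decays as $1/\sqrt T$ and grows with the variance, and they asked for other estimators that would converge faster.

Later work has improved the dependence on the failure probability (Farina, Kroer, and Sandholm 2020), reduced variance with baselines, in some cases to zero (Schmid et al. 2019; Davis, Schmid, and Bowling 2020), and balanced chance samples across iterations (Li, Chen, and Huang 2026). To our knowledge, no general guarantee in this line is faster than $1/\sqrt T$.

The rate $1/T$ has instead been reached by changing the algorithm. Examples are smoothing methods (Hoda et al. 2010) and modified, predictive forms of regret matching (Zhang, Anagnostides, and Sandholm 2025; Sullins and Kash 2026; Nguyen et al. 2026). The CFR guarantee of Zhang et al. assumes a fully mixed equilibrium. Noise is usually seen as an obstacle. It pushes standard learning dynamics away from mixed equilibria (Bailey, Nagarajan, and Piliouras 2021), although optimistic methods can tolerate it when it is multiplicative (Hsieh et al. 2022).

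Our main contribution is to reach $1/T$ by changing only the estimator. We keep plain regret matching, zero initial regrets, simultaneous updates and uniform averaging. We add zero-mean noise, as small as desired, to the exact values. The noise depends on the history of the run but uses no knowledge of an equilibrium. With probability one, both players' regrets then stay bounded forever. This holds in every finite two-player zero-sum game with perfect recall, whether or not its equilibrium is unique or fully mixed. We complement this with a lower bound for all small unbiased noise in a fixed game. It shows that the speedup must usually arrive very late, and that the rate in expectation can improve only slightly.

## Background

We consider a finite two-player zero-sum extensive game with perfect recall and utilities $u_1=-u_2$. Player $i$ has information sets $\mathcal I_i$, and $A(I)$ is the set of actions at $I$. We delete forced moves, so $|A(I)|\ge2$. Let $d$ be the number of pairs $(I,a)$ over both players. A vector $y\in\mathbb R^d$ has one block $y_I$ per information set, and $\|\cdot\|$ is the Euclidean norm.

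A **profile** $\sigma$ gives a distribution $\sigma_I$ at each $I$. Its sequence form, or **plan**, is the vector $x(\sigma)$ whose $(I,a)$ entry is the product of the acting player's own action probabilities up to and including $a$. Plans form a polytope $X$. The **exploitability** of $x\in X$ is
$$e(x)=\tfrac12\max_{y\in X}\big(u_1(y_1,x_2)+u_2(x_1,y_2)\big),$$
and the **equilibria** are $X^*=\{x\in X:e(x)=0\}$. Since $e$ is convex and piecewise linear, Hoffman's (1952) error bound gives a constant $C$, depending on the game, with
$$\operatorname{dist}(x,X^*)\le C\,e(x)\quad\text{for all }x\in X.\tag{1}$$

The **counterfactual value** $v_i(\sigma,I)$ sums player $i$'s utility over terminal histories through $I$. Each history is weighted by its probability under $\sigma$, omitting the factors for $i$'s actions before $I$. The **counterfactual regret** is $r(\sigma)(I,a)=v_i(\sigma_{(I\to a)},I)-v_i(\sigma,I)$, where $\sigma_{(I\to a)}$ always takes $a$ at $I$. The standard decomposition behind CFR states that, for $y\in X$,
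$$u_i(y_i,\sigma_{-i})-u_i(\sigma)=\sum_{I\in\mathcal I_i}\langle y_I,r_I(\sigma)\rangle.\tag{2}$$
Adding the two players gives an inequality also used by Zhang, Anagnostides, and Sandholm (2025):
$$\langle x^*,r(\sigma)\rangle\ge0\quad\text{for all }x^*\in X^*\text{ and all }\sigma.\tag{3}$$

CFR with estimated values keeps a **state** $Y^t\in\mathbb R^d$ of cumulative estimated regrets, with $Y^0=0$. On iteration $t$ it plays $\sigma^t_I\propto(Y^{t-1}_I)^+$, or uniformly if this vector is zero. It then sets
$$Y^t=Y^{t-1}+\hat r^t,\qquad \hat r^t=r(\sigma^t)+n^t,$$
where $n^t$ is the **noise**. We write $x^t=x(\sigma^t)$ and $M^t=\sum_{s\le t}n^s$. The output is $\bar x^T=\frac1T\sum_{t\le T}x^t$. Player $i$'s **regret** is $R_i^T=\max_{y_i}\sum_{t\le T}(u_i(y_i,\sigma^t_{-i})-u_i(\sigma^t))$, and $e(\bar x^T)=(R_1^T+R_2^T)/(2T)$.

We call an estimator a **$K$-estimator** if, on every iteration,
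$$\mathbf E[n^t\mid\text{the past}]=0,\qquad\|n^t\|\le K,\qquad\langle\sigma^t_I,n^t_I\rangle=0\ \text{ for all }I.$$
The last condition says that the estimated value of $I$ is the $\sigma^t$-average of its estimated action values, as in Monte Carlo CFR. Like an estimator with learned baselines, a $K$-estimator may depend on earlier iterations. Exact CFR is the case $K=0$.

Finally, for a state $Y$ with profile $\sigma$, define
$$Z_I=\|Y_I^+\|,\qquad\theta_I=\sigma_I/\|\sigma_I\|,\qquad P_I=\mathrm{Id}-\theta_I\theta_I^\top,$$
and let $P$ be the block-diagonal projection with blocks $P_I$. Primes denote the next state. For real $y$ and $h$, the quantity $((y+h)^+)^2-(y^+)^2-2y^+h$ lies between $((y+h)^+-y^+)^2$ and $h^2$. Since $\langle Y_I^+,\hat r_I\rangle=0$, summing over actions gives the familiar bounds
$$\|(Y'_I)^+-Y_I^+\|^2\ \le\ Z_I'^2-Z_I^2\ \le\ \|\hat r_I\|^2.\tag{4}$$
So $Z_I$ never decreases. If $Z_I=0$, all play at $I$ has been uniform, so the entries of $Y_I$ sum to zero and $Y_I=0$. Hence every action with positive probability has $Y(I,a)\ge0$.

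## Rates Under Unbiased Noise

Our point of comparison is the following bound, in which $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$.

**Theorem 1 (Gibson et al. (2012), Theorem 2).** *Suppose the estimator is unbiased, estimated action values at an information set differ by at most $\hat\Delta_i$, and each entry of the noise has variance at most $\mathbf{Var}$. Then, with probability at least $1-p$,*
$$\frac{R_i^T}{T}\le\left(\hat\Delta_i+\sqrt{\frac{\mathbf{Var}}{p}}\right)\frac{|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.$$

A suitable estimator with positive variance replaces $\sqrt T$ by $T$, while keeping a polynomial dependence on $1/p$.

**Theorem 2.** *Fix a finite two-player zero-sum game with perfect recall and $K\in(0,1]$. There are constants $C,\alpha>0$, depending on the game and on $K$, such that CFR with the $K$-estimator of Algorithm 1 satisfies the following.*

*(i) For every $p\in(0,1]$, with probability at least $1-p$, simultaneously for all $T$ and both players,*
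$$\frac{R_i^T}{T}\le\frac{C\,p^{-1/\alpha}}{T}.$$
*In particular, $e(\bar x^T)=O(1/T)$ almost surely.*

*(ii) $\mathbf E[e(\bar x^T)]\le C\,T^{-1/2-\alpha}$ for all $T$.*

*(iii) Almost surely, $x^t$ converges to an equilibrium at a geometric rate, whose constants depend on the run.*

The proof occupies Appendices A to C. No estimator can beat the order $1/T$ in all games. If the game is a single choice between payoffs 0 and 1, the uniform first iteration alone forces $e(\bar x^T)\ge1/(4T)$.

Our second result shows that the noise is responsible for the speedup, and limits what small noise can achieve. Let $G$ be the simultaneous-move game in which player 1 has payoff matrix
$$\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.$$

**Theorem 3.** *There are absolute constants $c,K_0>0$ with the following property. Let $0\le K\le K_0$, and put $q=e^{-c/K^2}$, with $q=0$ if $K=0$. For every $K$-estimator in $G$ and every $T$,*
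$$\mathbf P\left[e(\bar x^t)\ge\frac{c}{\sqrt t}\ \text{ for all }t\le T\right]\ge(1-q)^{1+\log_2T},$$
*and $\mathbf E[e(\bar x^T)]\ge\frac c2\,T^{-1/2-2q}$.*

The proof is in Appendix D. The case $K=0$ says that exact CFR has exploitability of order $1/\sqrt T$ in $G$. It parallels a result of Bailey and Piliouras (2019) for gradient descent. Together with Theorem 2, it shows that zero variance is polynomially slower than a suitable positive variance, even in expectation.

For $K>0$, the bound applies even to estimators that know the equilibrium. With probability at least $1/2$, the slow rate persists as long as $1+\log_2T\le\frac12e^{c/K^2}$. The exponent $\alpha$ in Theorem 2(ii) can be no larger than $2e^{-c/K^2}$ in $G$. We do not claim that our upper bound matches this dependence on $K$.

## A Stabilizing Estimator

We first give the intuition. Suppose the norms $Z_I$ are of order $N$ and play is near a mixed equilibrium. Exact CFR circles the equilibrium, and its distance grows by a factor of at most $1+O(1/N^2)$ per iteration. Now also multiply the displacement from equilibrium by $1\pm\lambda$, with a fair random sign. This perturbation has mean zero, but
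$$\tfrac12\log(1+\lambda)+\tfrac12\log(1-\lambda)\approx-\lambda^2/2.$$
If $\lambda$ is a large multiple of $1/N$, the typical trajectory therefore contracts. This is the classical mechanism of stabilization by multiplicative noise (Mao 1994).

Two difficulties remain. First, the equilibrium is unknown. We replace it by an **anchor**, the average of recent play, which by (1) is much closer to an equilibrium than the current plan. A similar use of error bounds underlies restart methods (Gilpin, Peña, and Sandholm 2012; Applegate et al. 2023). A restart would bias the updates, so our anchor only sets the direction of the noise. Second, our contraction argument needs comparable norms and a start near a well-behaved equilibrium. We obtain both, with probability bounded away from zero, from a period of undirected noise.

In Algorithm 1, Step($n$) performs one CFR iteration with the estimates
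$$\hat v_i(\sigma_{(I\to a)},I)=v_i(\sigma_{(I\to a)},I)+n(I,a),\qquad\hat v_i(\sigma,I)=v_i(\sigma,I).$$
Given a scale $N$, a gain $\Lambda$ and an anchor $\bar x$, the noise direction at the current state is
$$g_I=\frac{\Lambda}{N}\,Z_I\,P_I\frac{\bar x_I}{\|\bar x_I\|},\qquad\text{with }g_I=0\text{ if }\bar x_I=0.\tag{5}$$

**Algorithm 1** CFR with stabilizing noise

```
 1: Require: noise level K in (0,1]
 2: Y ← 0;  N ← 1
 3: N ← max{2N, ⌈max_I Z_I⌉}                          ▷ new attempt
 4: Draw Λ from {1,2,...} with P[Λ = ℓ] = 2^(−ℓ)
 5: Draw τ uniformly from {N², ..., 2N² − 1}
 6: repeat τ times                                     ▷ shake
 7:     Draw ζ uniformly from the 2d signed coordinate vectors
 8:     Step(K·Pζ)
 9: repeat N² times: Step(0)                           ▷ rest
10: for m = 1, 2, ... do                               ▷ round m
11:     repeat N² times: Step(0)                       ▷ observe
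12:     x̄ ← average of the plans played in line 11
13:     repeat N² times                                ▷ contract
14:         Compute g by equation (5)
15:         if ‖g‖ > K·2^(−m) then go to line 3
16:         Draw a fair sign ξ;  Step(ξ·g)
17:     if the current plan, or any plan played in this round, is
        farther than 2^(−m) from the round's first plan
        then go to line 3
```

The run is divided into **attempts**. Each attempt begins with undirected noise (lines 6 to 8) and a rest (line 9). It then alternates between computing an anchor (lines 11 and 12) and applying signed noise along $g$ (lines 13 to 16). The sign is shared by all information sets of both players. Lines 15 and 17 abandon the attempt unless play is settling geometrically. Abandoning an attempt resets neither the regrets nor the average strategy. Drawing $\Lambda$ at random removes the need to know any constant of the game.

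**Proposition 1.** *Algorithm 1 defines a $K$-estimator. Beyond the exact traversal, it uses $O(d)$ arithmetic operations per iteration and stores $O(d)$ numbers.*

Indeed, every test precedes the draw that it governs, and both $\zeta$ and $\xi$ are symmetric. All noise lies in the range of $P$ and has norm at most $K$. The estimator therefore meets the hypotheses of Theorem 1 with $\mathbf{Var}\le K^2$, and it increases the bound $\hat\Delta_i$ of exact values by at most $2K$.

## Conclusion

Bounded, unbiased estimators can give simultaneous-update CFR the almost sure rate $1/T$ in every finite two-player zero-sum game with perfect recall. This order is optimal, it is attainable with arbitrarily small noise, and exact values do not attain it. Variance alone therefore does not rank estimators by their speed of convergence.

Our estimator traverses the whole tree, and the constants in our proof are very large. Theorem 3 explains why a long wait is necessary when the noise is small. It remains open whether moderate noise can give the same rate with constants polynomial in the size and conditioning of the game, and whether the effect survives sampled traversals.

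## Appendix A

In Appendices A to C, the letters $C$ and $c$ denote positive constants that depend only on the game and $K$, and may change between occurrences. The threshold in "for large $N$" may also depend on parameters already chosen. This appendix bounds the norms, selects a target equilibrium, and analyzes the shake.

**Lemma 1.** *There is a constant $C_0$ such that $Z_I\le C_0N$ for all $I$ throughout every attempt.*

**Proof.** Consider the iterations of an attempt up to any given time, and let $\bar Z$ be the largest norm at that time. Let $y$ be the first plan of the latest round, or any plan if no round has begun. Each earlier round $m$ passed line 17, so its plans are within $3\cdot2^{-m}$ of $y$. Its noise has norm at most $2^{-m}$. There are at most $5N^2$ other iterations. Hence
$$\sum_t\big(\|x^t-y\|+\|n^t\|\big)\le CN^2.$$

Put $L=N^2+\bar Z$. Call a sequence indexed by these iterations *flat* if it is within $\ell_1$ distance $CL$ of a step function with at most $C$ pieces and values bounded by $C$. We show, from each player's last decisions upward, that $v_i(\sigma^t,I)$ is flat and that $Z_I^2$ grows by at most $CL$. The constants increase only finitely many times.

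The estimated value of $a$ at $I$ is the sum of an affine function of the opponent's plan, the values of the player's information sets immediately following $(I,a)$, and $n^t(I,a)$. By induction it is flat. Divide time into at most $C$ intervals on which the step function of each action $a$ is a constant $w(a)$, and fix one interval.

On this interval there are affine functions $\ell_a(t)$, with slopes $w(a)$, such that $Y^{t-1}(I,a)-Y^{t-1}(I,b)$ is within $CL$ of $\ell_a(t)-\ell_b(t)$ for all $a,b$. Let $b_t$ maximize $\ell_b(t)$. Then $w(b_t)$ is nondecreasing, so it has at most $|A(I)|$ pieces.

Let $\hat C$ bound $\|\hat r^t\|$, and call $a$ *live* at $t$ if $Y^{t-1}(I,a)\ge-\hat C$. Since $Y^{t-1}(I,b_t)\le\bar Z$, a live action satisfies $0\le\ell_{b_t}(t)-\ell_a(t)\le CL$. For a fixed pair $a,b$ with different slopes, $0\le\ell_b-\ell_a\le CL$ holds on at most $1+CL/|w(a)-w(b)|$ iterations. Therefore
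$$\sum_t\sum_{a\text{ live}}|w(a)-w(b_t)|\le CL.$$

The value $v_i(\sigma^t,I)$ is an average of the estimated values of live actions. It is thus within $\ell_1$ distance $CL$ of $w(b_t)$, and so is flat. It also follows that $\sum_t\sum_{a\text{ live}}|\hat r^t(I,a)|\le CL$. The other coordinates are negative before and after the step, so only live actions contribute to the upper bound in (4). Thus $Z_I^2$ grows by at most $CL$, completing the induction.

All norms start the attempt at most $N$. Hence $\bar Z^2\le C(N^2+\bar Z)$, which gives $\bar Z\le C_0N$. ∎

By strict complementarity (Goldman and Tucker 1956), the normal form of the game has an equilibrium in which every pure best response has positive probability. Let $x^\circ$ be its plan and $S$ the support of $x^\circ$. Then every best response to $x^\circ$ is supported in $S$.

Call $I$ **reached** if $x^\circ_I\ne0$. A reached $I$ is **mixed** if at least two of its actions lie in $S$, and **pure** otherwise. For a plan $y$ with support $S$, put
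$$D_y(\sigma)=\max_{I\text{ reached}}\left\|\theta_I-\frac{y_I}{\|y_I\|}\right\|,\qquad D=D_{x^\circ}.$$

**Lemma 2.** *There are $\epsilon_0,\gamma>0$ such that:*

*(a) If $x^*\in X^*$ and $\|x^*-x^\circ\|\le\epsilon_0$, then $x^*$ has support $S$. Moreover, every $\sigma$ satisfies $\|x(\sigma)-x^*\|\le CD_{x^*}(\sigma)$ and $|r(\sigma)(I,a)|\le CD_{x^*}(\sigma)$ for $(I,a)\in S$.*

*(b) If $D(\sigma)\le\epsilon_0$, $I$ is reached and $(I,a)\notin S$, then $r(\sigma)(I,a)\le-\gamma$.*

*(c) Every best response to a plan within $\epsilon_0$ of $x^\circ$ is supported in $S$.*

**Proof.** (a) Equilibrium strategies are best responses to $x^\circ$, so the support of $x^*$ lies in $S$. It equals $S$ for small $\epsilon_0$. Let $\sigma^*$ have plan $x^*$.

Consider a product of one player's action probabilities along consecutive decisions, starting at a reached information set. If all the actions lie in $S$, each factor differs by at most $CD_{x^*}(\sigma)$ between $\sigma$ and $\sigma^*$. Otherwise, the first action outside $S$ occurs at a reached set. Its probability is zero under $\sigma^*$ and at most $CD_{x^*}(\sigma)$ under $\sigma$. In both cases the two products differ by at most $CD_{x^*}(\sigma)$.

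The entries of the plan are such products. The values $v_i(\sigma,I)$ and $v_i(\sigma_{(I\to a)},I)$, for $(I,a)\in S$, are fixed polynomials in such products. Finally, $r(\sigma^*)$ vanishes on $S$, since otherwise a change at one reached set would be profitable.

(b) Let $\bar v(x)$ be the largest counterfactual value of $(I,a)$ against the opponent's part of $x$, over all continuations of the acting player. This is continuous in $x$. If $\sigma^\circ$ has plan $x^\circ$, then $\bar v(x^\circ)<v_i(\sigma^\circ,I)$, because otherwise some best response would use $(I,a)$. Now $r(\sigma)(I,a)\le\bar v(x(\sigma))-v_i(\sigma,I)$, and the estimates in (a) give the claim.

(c) There are finitely many pure strategies. Those that are suboptimal against $x^\circ$ remain suboptimal nearby. ∎

We shrink $\epsilon_0\le1/10$ so that the following also hold for some $\mu>0$. If $D\le\epsilon_0$, then $\theta_I(a)\ge\mu$ on $S$. If in addition $\|x^*-x^\circ\|\le\epsilon_0$, then $\|x_I^*\|\ge\mu$ and $\langle\theta_I,x_I^*\rangle\ge0.95\|x_I^*\|$ at every reached $I$.

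**Lemma 3.** *There is $c_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$, some $p_\epsilon>0$ has the following property for large $N$. If an attempt starts with $\|M\|\le2N$, then, conditionally on the past and on $\Lambda$, with probability at least $p_\epsilon$ its shake ends in a state with*
$$D\le\epsilon\quad\text{and}\quad Z_I\ge c_0N\ \text{ for all mixed }I.\tag{6}$$

**Proof.** For the analysis, continue the shake for $2N^2$ steps and select the state after $\tau$ of them independently. Let $h=Px^\circ$, which depends on the current state. Its entries lie in $[-1,1]$. The angle between $\theta_I$ and a nonzero $x_I^\circ$ is at most $\pi/2$, so $D\le C\|h\|$.

Fix $B\ge1$, take $N\ge2B$, and put $\beta=B/N$. Define a new law $\mathbf Q$ under which each signed coordinate vector $\zeta$ is drawn with probability $(1+\beta\langle h,\zeta\rangle)/(2d)$. Under $\mathbf Q$, the conditional mean of $\langle x^\circ,n\rangle=K\langle h,\zeta\rangle$ is $K\beta\|h\|^2/d$.

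By (3), the true regrets never decrease $\langle x^\circ,Y\rangle$. At the start of the attempt we therefore have $\langle x^\circ,Y\rangle\ge\langle x^\circ,M\rangle\ge-CN$. After $2N^2$ steps, (4) gives $\langle x^\circ,Y\rangle\le\sum_IZ_I\le CN$. Summing over the steps,
$$\mathbf E_{\mathbf Q}\sum\|h\|^2\le CN^2/B.$$
Call a state *bad* if $D>\epsilon$. Choose $B$, depending on $\epsilon$, so that the expected number of bad states among the first $2N^2$ is at most $N^2/16$. The selected state is then bad with $\mathbf Q$-probability at most $1/16$. More than half of the first $N^2$ states are bad with $\mathbf Q$-probability at most $1/8$.

Now fix a mixed $I$ and $(I,a)\in S$. In a state that is not bad, the $(a,a)$ entry of $P_I$ is $1-\theta_I(a)^2\ge\mu^2$. So one of the two draws on this coordinate gives $|\hat r(I,a)|\ge K\mu^2$, and that draw has $\mathbf Q$-probability at least $1/(4d)$. Since $\langle\theta_I,\hat r_I\rangle=0$, it yields $\langle\theta_I,\hat r_I^+\rangle\ge K\mu^3$. Actions with positive probability have nonnegative cumulative regret, so $Y_I^+$ then moves by at least $K\mu^3$. By (4), $Z_I^2$ grows by at least $K^2\mu^6$.

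Over the first $N^2$ steps, the number of such draws differs from the sum of their conditional probabilities by a martingale of variance at most $N^2$. By Chebyshev's inequality, the difference is at most $N^2/(16d)$ for all mixed $I$, except with probability $C/N^2$. If also at most half of these states are bad, each count is at least $N^2/(16d)$.

Take $c_0=K\mu^3/(4\sqrt d)$, which does not depend on $\epsilon$. Since norms never decrease, the event $\mathcal E$ in (6) has $\mathbf Q[\mathcal E]\ge1/2$ for large $N$.

The likelihood ratio $d\mathbf Q/d\mathbf P=\prod(1+\beta\langle h,\zeta\rangle)$ has second moment at most $(1+\beta^2)^{2N^2}\le e^{2B^2}$ under the true law $\mathbf P$. The Cauchy–Schwarz inequality gives $\mathbf P[\mathcal E]\ge e^{-2B^2}/4$. ∎

## Appendix B

We next show that an attempt satisfying (6) can last forever.

**Lemma 4.** *There are an integer $\Lambda$ and $\epsilon\in(0,\epsilon_0]$ with the following property for large $N$. An attempt that draws this gain and ends its shake in a state satisfying (6) is never abandoned, with conditional probability at least $1/2$.*

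**Proof.**

*Step 1: a potential.* Call a state of the attempt **clean** if three conditions hold: $Y$ is positive on $S$, $Y$ is nonpositive on the other actions of reached sets, and $Z_I\ge c_0N$ at mixed sets. The plan of a clean state has support $S$.

Fix $x^*\in X^*$ within $\epsilon_0$ of $x^\circ$, write $\theta_I^*=x_I^*/\|x_I^*\|$, and define
$$F=\sum_{I\text{ mixed}}F_I,\qquad F_I=\|x_I^*\|Z_I-\langle x_I^*,Y_I\rangle.$$
In a clean state, $F_I=\frac12\|x_I^*\|Z_I\|\theta_I-\theta_I^*\|^2$, and $\theta_I=\theta_I^*$ at pure sets. With Lemma 1, this gives
$$cND_{x^*}^2\le F\le CND_{x^*}^2.\tag{7}$$

Take one step from a clean state with $D\le\epsilon_0$, using noise of norm at most 1 supported on the $S$-coordinates of mixed sets. For large $N$, the next state is clean:

- The $S$-coordinates of mixed sets are at least $\mu c_0N$ and move by at most $C$.
- The $S$-coordinate of a pure set does not move.
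- The other coordinates of reached sets decrease, by Lemma 2(b).

At a mixed set, $Z_I'^2=Z_I^2+\|\hat r_{I,S}\|^2$, where the subscript $S$ restricts to coordinates in $S$. Pure and unreached sets contribute nothing to $\langle x^*,r\rangle$. So (3) and concavity of the square root give
$$F'\le F-\langle x^*,n\rangle+|r+n|_*^2,\qquad|y|_*^2:=\sum_{I\text{ mixed}}\frac{\|x_I^*\|\,\|y_{I,S}\|^2}{2Z_I}.\tag{8}$$
Lemma 2(a) and (7) imply $|r|_*\le C\sqrt F/N$. A noiseless step therefore has $F'\le(1+C/N^2)F$. Induction on the steps yields the following statement.

> (∗) Suppose at most $N^2$ noiseless steps start from a clean state with $D_{x^*}=\delta$, where $\delta$ and $\|x^*-x^\circ\|$ are below a sufficiently small constant. Then all resulting states are clean and satisfy $D_{x^*}\le C\delta$ and $D\le\epsilon_0$.

*Step 2: the rest.* Start from (6), with $\epsilon$ small and $N\ge1/\epsilon$. Put $j=\lceil\epsilon C_0N/\gamma\rceil$, which is at most $N^2$ for large $N$. We claim, inductively, that $D\le C\epsilon\le\epsilon_0$ during the first $j$ steps.

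At a mixed set, $Y_I$ moves by at most $Cj$ and $Z_I\ge c_0N$, so $\theta_I$ moves by at most $C\epsilon$. At a pure set the strategy is not uniform, so $Z_I>0$. Its coordinates outside $S$ decrease by Lemma 2(b), and its coordinate in $S$ cannot decrease, because $\langle\sigma_I,r_I\rangle=0$. Its contribution to $D$ therefore does not increase. This proves the claim.

At reached sets, coordinates outside $S$ start at most $\epsilon C_0N$ and fall by at least $\gamma$ per step. The state after $j$ steps is thus clean. By (∗) with $x^*=x^\circ$, round 1 starts in a clean state with $D\le C\epsilon$.

*Step 3: the anchor.* Suppose an observation phase starts as in (∗). Its average $\bar x$ has support $S$, and $\|\bar x-x^*\|\le C\delta$ by Lemma 2(a). During the phase, each mixed $\theta_I$ changes by at most $C\delta$, and each mixed $Z_I$ grows by at most $N^2\cdot C\delta^2/N$. So the total change $\Delta Y$ is at most $CN\delta$ on every coordinate in $S$.

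By (2) and Lemma 2(c),
$$2N^2e(\bar x)=\max_{y\in X,\ \operatorname{supp}y\subseteq S}\langle y,\Delta Y\rangle\le CN\delta.$$
If $x^{**}$ is the equilibrium nearest to $\bar x$, then (1) gives
$$\|\bar x-x^{**}\|\le C\delta/N,\qquad\|x^{**}-x^*\|\le C\delta.\tag{9}$$

*Step 4: one contraction step.* Consider a clean state with $D\le\epsilon_0$ that passes line 15. Suppose the anchor has support $S$ and is at distance $\rho$ from the equilibrium $x^*$ defining $F$. Then $g$ is supported on the $S$-coordinates of mixed sets, so (8) applies. Put
$$\lambda=\Lambda/N,\qquad\omega=\kappa N\rho^2,\qquad H=F+\omega,\qquad V=H^{1/4},$$
where $\kappa$ is a large constant. We claim that, for all sufficiently large $\Lambda$ and then large $N$,
$$\mathbf E[V'\mid\text{the past}]\le(1-\lambda^2/50)V+\lambda^2\omega^{1/4}.\tag{10}$$
If $H=0$, then $g=0$ and $F'=0$, so assume $H>0$.

Write $g=g^*+g^{\rm err}$, where $g_I^*=\lambda Z_IP_I\theta_I^*$ at mixed sets and $g^*_I=0$ elsewhere. Then $\|g^{\rm err}\|\le C\lambda N\rho$. Let $\phi_I$ be the angle between $\theta_I$ and $\theta_I^*$, so that $\cos\phi_I\ge0.95$ and $F_I=\|x_I^*\|Z_I(1-\cos\phi_I)$. Direct calculation gives
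$$\langle x_I^*,g_I^*\rangle=\lambda(1+\cos\phi_I)F_I,\qquad|g^*|_*^2=\lambda^2\sum_{I\text{ mixed}}\tfrac12(1+\cos\phi_I)F_I\le\lambda^2F.$$
The remaining terms satisfy
$$|\langle x^*,g^{\rm err}\rangle|=|\langle Px^*,g^{\rm err}\rangle|\le C\lambda ND_{x^*}\rho\le C\lambda H/\sqrt\kappa,$$
$$|g^{\rm err}|_*\le C\lambda\sqrt{H/\kappa},\qquad|r|_*\le C\lambda\sqrt H/\Lambda.$$
Fix $\kappa$, and take $\Lambda$ large enough, so that $|\langle x^*,g^{\rm err}\rangle|\le0.05\lambda H$ and $|r\pm g|_*^2\le1.1\lambda^2H$. With $s=\langle x^*,g\rangle/H$, inequality (8) becomes
$$H'\le H(1-\xi s+1.1\lambda^2),\qquad|s|\le3\lambda.$$
Expanding the fourth root and averaging over $\xi$ gives
$$\mathbf E[V'\mid\text{the past}]\le V\big(1+0.275\lambda^2-\tfrac3{32}s^2+O(\lambda^3)\big).$$

If $F\ge0.95H$, then $s\ge(1.95\cdot0.95-0.05)\lambda\ge1.8\lambda$, so $\frac3{32}s^2\ge0.3\lambda^2$. The factor is then at most $1-\lambda^2/50$ for large $N$. Otherwise $H\le20\omega$, and the factor is at most $1+0.28\lambda^2$. In that case (10) follows from $0.3V\le0.3(20\omega)^{1/4}\le\omega^{1/4}$.

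*Step 5: all rounds.* Let $x^{(0)}=x^\circ$, and let $x^{(m)}$ be the equilibrium nearest to the anchor of round $m$. Write $D_m=D_{x^{(m)}}$, and let $\delta_m$ be the value of $D_{m-1}$ at the start of round $m$. By Step 2, $\delta_1\le C\epsilon$.

For a small $\eta>0$, put $a_m=\eta2^{-m}$. Call round $m$ **calm** if $\delta_m\le a_m$ and $D_m\le a_m$ at every state of its contraction phase, including the last.

Until one of these inequalities first fails, induction using (∗), (9) and Step 1 shows the following.

- All states are clean, $\|x^{(m)}-x^\circ\|\le C\eta$, and $D\le C\eta$.
- In the contraction phase of round $m$, $\|g\|\le C\Lambda a_m$.
- The plans of round $m$, including the one at its end, are within $Ca_m$ of one another.

Given $\Lambda$, choose $\eta$ small enough that these bounds maintain the hypotheses of Steps 1, 3 and 4 and pass lines 15 and 17. The attempt is then never abandoned if all its rounds are calm.

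Condition on the start of round $m$, with all earlier rounds calm and $\delta_m\le a_m$. Apply Step 4 with $x^*=x^{(m)}$. By (∗), (7) and (9), the contraction phase starts with
$$V_0\le CN^{1/4}\sqrt{\delta_m},\qquad\omega^{1/4}\le CN^{1/4}\sqrt{\delta_m/N}.$$
Also, $V\ge cN^{1/4}\sqrt{D_m}$ in every clean state, including the first one with $D_m>a_m$.

Iterating (10) over the $N^2$ steps, and discarding paths once $D_m>a_m$, gives
$$\mathbf E\big[V_{N^2}\mathbf 1\{\text{calm}\}\big]\le e^{-\Lambda^2/50}V_0+50\,\omega^{1/4}.$$
We now fix $\Lambda$ so large that, for large $N$,
$$\mathbf E\big[\sqrt{\delta_{m+1}}\,\mathbf 1\{\text{calm}\}\big]\le C\big(e^{-\Lambda^2/50}+N^{-1/2}\big)\sqrt{\delta_m}\le\tfrac12\sqrt{\delta_m}.\tag{11}$$

If we instead stop $V$ when $D_m$ first exceeds $a_m$, then (10) bounds its final mean by $V_0+\Lambda^2\omega^{1/4}$. For $N\ge\Lambda^4$, Markov's inequality gives
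$$\mathbf P[\text{round }m\text{ is not calm}]\le C\sqrt{\delta_m/a_m}.\tag{12}$$
Both (11) and (12) hold trivially if $\delta_m>a_m$.

Summing over the first round that is not calm, the probability that there is one is at most
$$\sum_{m\ge1}C\,2^{-(m-1)}\,2^{m/2}\sqrt{\delta_1/\eta}\le C\sqrt{\epsilon/\eta}.$$
Choose $\epsilon$ to make this at most $1/2$. The parameters were fixed in the order $c_0,\kappa,\Lambda,\eta,\epsilon$, all independently of $N$. ∎

## Appendix C

**Proof of Theorem 2.** Let $J\le\infty$ be the number of attempts, and let $N_k$ be the scale of attempt $k$. By line 3 and Lemma 1, $2^k\le N_k\le C^k$. The squared noise norms within attempt $k$ sum to at most
$$2N_k^2+N_k^2\sum_{m\ge1}4^{-m}\le3N_k^2.\tag{13}$$

Let $W_k$ be $\|M\|^2/N_k^2$ at the start of attempt $k$, and set $W_k=0$ if $J<k$. The process $M$ is a martingale and $N_{k+1}\ge2N_k$. So (13), optional stopping and Fatou's lemma give
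$$\mathbf E[W_{k+1}\mid\text{start of attempt }k]\le(W_k+3)/4.$$
In particular, $\mathbf E[W_k]\le1$.

By Lemmas 3 and 4, there are $k_0$ and $p_0=2^{-\Lambda}p_\epsilon/2>0$ such that an attempt with $k\ge k_0$ and $W_k\le4$ is the last with conditional probability at least $p_0$. Put $b=4/p_0$ and $U_k=(b+W_k)\mathbf 1\{J\ge k\}$. For $k\ge k_0$, on the event $J\ge k$, the conditional mean of $U_{k+1}$ is at most
$$\begin{cases}(1-p_0)b+7/4\le b-2&\text{if }W_k\le4,\\ b+W_k/2&\text{if }W_k>4.\end{cases}$$
Both bounds are at most $(1-\frac2{b+4})U_k$. Hence $\mathbf P[J>k]\le Ce^{-ck}$, and $J$ is almost surely finite.

(i) Let $\Gamma_T=\max_IZ_I+\|M^T\|$, evaluated after iteration $T$. The true counterfactual regrets sum to $Y^T-M^T$, so (2) gives $R_i^T\le C\Gamma_T$.

By Lemma 1, (13) and Doob's inequality, the supremum of $\Gamma_T$ over the first $k$ attempts has second moment at most $C_1^k$, for some constant $C_1>1$. Thus
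$$\mathbf P\Big[\sup_T\Gamma_T>s\Big]\le Ce^{-ck}+C_1^k/s^2.$$
For $s\ge C_1$, take $k=\lfloor\log s/\log C_1\rfloor$. After enlarging $C$, we obtain $\alpha_0\in(0,1]$ such that
$$\mathbf P\Big[\sup_T\Gamma_T>s\Big]\le Cs^{-\alpha_0}\quad\text{for all }s\ge1.\tag{14}$$
This proves (i) for any $\alpha\le\alpha_0$.

(ii) By (4) and the orthogonality of martingale increments, $\mathbf E[\Gamma_T^2]\le CT$. The Cauchy–Schwarz inequality and (14) then give
$$\mathbf E[\Gamma_T]\le s+C\sqrt T\,s^{-\alpha_0/2}.$$
Take $s=T^{1/4}$ and use $e(\bar x^T)\le C\Gamma_T/T$. This proves (ii) with $\alpha=\alpha_0/8$.

(iii) Every round of the last attempt passes line 17. Its plans therefore converge to some $x^\infty$, and those of round $m$ are within $3\cdot2^{-m}$ of $x^\infty$. All these rounds have length $2N_J^2$, so the convergence is geometric in $t$. The averages also converge to $x^\infty$, and (i) gives $e(x^\infty)=0$. ∎

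## Appendix D

In this appendix all constants are absolute. In $G$, each player has one information set, which we index by the player. If $p_i$ is player $i$'s probability of the first action, then $u_1=(3p_1-1)(3p_2-1)$ and
$$r_1=3(3p_2-1)\,(1-p_1,\,-p_1),\qquad r_2=-3(3p_1-1)\,(1-p_2,\,-p_2).\tag{15}$$
In the equilibrium $x^*$, both players use $(1/3,2/3)$. By (2), $\langle x^*,r(\sigma)\rangle=0$ for every $\sigma$, so
$$\langle x^*,Y^t\rangle=\langle x^*,M^t\rangle.\tag{16}$$

**Lemma 5.** *There are $c,\eta>0$ with the following property. On any run of a $K$-estimator in $G$ with $K\le1/4$, if $\|M^t\|\le\eta\sqrt t$ for all $t\le T$, then $e(\bar x^t)\ge c/\sqrt t$ for all $t\le T$.*

**Proof.** Let $\Phi_t=Z_1^2+Z_2^2$ after iteration $t$. The true regrets on the first iteration have entries $\pm3/4$, so both norms are at least $1/2$ from then on. Also $\|\hat r_i\|\le7$. By (4), $1/2\le\Phi_t\le100t$.

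We first find constants $L\ge2$ and $\eta_1\in(0,1/10]$ for which the following holds, with $c_1=(\eta_1/2L)^2$.

> Put $z=\sqrt{\Phi_t}$ and $w=\lceil Lz\rceil$. If $\|M^s\|\le\eta_1z$ for $t\le s\le t+w$, then $\Phi_{t+w}\ge\Phi_t+c_1w$.

Suppose the conclusion fails. By (4) and the Cauchy–Schwarz inequality, $Y^+$ travels a total distance of at most $w\sqrt{c_1}\le\eta_1z$ in this window. Its norm thus stays at most $2z$. By (16), the negative entries of $Y$ are also at most $Cz$ in absolute value, with $C$ independent of $L$ and $\eta_1$.

The true cumulative regrets $Y-M$ therefore change by at most $Cz$ over the window. Subtracting the two coordinates in (15) shows that the window averages of $p_1$ and $p_2$ are within $C/L$ of $1/3$.

Some player $i$ starts the window with $Z_i\ge z/\sqrt2$. That player's strategy moves by at most $C\eta_1$. For large $L$ and small $\eta_1$, we thus have $p_i\in[1/4,1/2]$ at every state of the window. Both entries of $Y_i$ are then positive, and
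$$\langle x_i^*,Y_i\rangle\ge\frac{z}{3\sqrt2}>2\eta_1z\ge|\langle x^*,M\rangle|.$$

By (16), the other player always has a negative entry. That player's norm is positive, so that player uses a pure strategy. Equation (15) now gives $\|r_i\|\ge3/\sqrt2$, and hence $\|\hat r_i\|\ge1$. Since $Y_i$ stays positive, $\Phi$ grows by at least 1 on every step of the window. This contradicts $c_1<1$ and proves the claim.

Define $t_0=1$ and $t_{j+1}=t_j+\lceil L\sqrt{\Phi_{t_j}}\rceil$, so that $t_{j+1}\le21Lt_j$. Take $\eta\le\eta_1\sqrt{c_1/(21L)}$. If $\Phi_{t_j}\ge c_1t_j$ and $t_{j+1}\le T$, the claim applies and gives $\Phi_{t_{j+1}}\ge c_1t_{j+1}$. Since $\Phi_1\ge c_1$, induction and monotonicity yield
$$\Phi_t\ge\frac{c_1t}{21L}\quad\text{for all }t\le T.$$
Finally,
$$2t\,e(\bar x^t)=R_1^t+R_2^t\ge\frac{Z_1+Z_2}{\sqrt2}-2\|M^t\|\ge\sqrt{\Phi_t/2}-2\eta\sqrt t.$$
By our choice of $\eta$, this is at least a positive constant times $\sqrt t$. ∎

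**Proof of Theorem 3.** The case $K=0$ follows from Lemma 5. For $K>0$, divide the iterations into blocks $\{2^j,\dots,2^{j+1}-1\}$. Call block $j$ *quiet* if every partial sum of its noise has norm at most $(\eta/4)2^{j/2}$.

Apply the maximal Azuma–Hoeffding inequality to each of the four coordinates. Conditionally on the past, a block fails to be quiet with probability at most
$$8\exp\left(-\frac{\eta^2}{128K^2}\right).$$
For suitable $c$, no larger than the constant of Lemma 5, and suitable $K_0\le1/4$, this is at most $q=e^{-c/K^2}\le1/2$.

Blocks $0,\dots,\lfloor\log_2T\rfloor$ are therefore all quiet with probability at least $(1-q)^{1+\log_2T}$. On that event, for all $t\le T$,
$$\|M^t\|\le\frac{\eta}{4}\cdot\frac{\sqrt t}{1-2^{-1/2}}\le\eta\sqrt t,$$
and Lemma 5 gives the first claim. Since $1-q\ge2^{-2q}$ for $q\le1/2$, the event has probability at least $(2T)^{-2q}\ge\frac12T^{-2q}$. The bound on the expectation follows. ∎
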